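# Optimal Sub-Gaussianity versus Asymptotic Normality over ℝ: The Bias Forced by an Unknown Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean estimator of Lee & Valiant (2022) has error $(\sqrt2+o(1))\sigma\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$, without knowing the variance $\sigma^2$. Lee et al. (2025) showed that it is also asymptotically normal. However, the first guarantee needs $\delta\to0$, while the second keeps $\delta$ fixed. We ask whether any estimator can have both properties at once. Along every sequence with $\delta\to0$ and $\log(1/\delta)=o(n)$, we prove:

(A) None can. Every estimator with constant $\sqrt2+o(1)$ over all finite-variance distributions fails to be $\sqrt n$-consistent at some fixed finite-variance distribution.

(B) The cause is a forced bias. At each finite-variance distribution, we determine its possible values to first order. They form an interval given by Catoni's two extreme influence functions, widened by the estimator's $o(1)$ term.

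We then find (C) the exact trade-off between moments, confidence and the $o(1)$ term under which asymptotic efficiency is possible, for $o(1)$ terms above an explicit vanishing floor. Finally, (D) the conflict disappears if the variance is known, or if $\sqrt2$ is replaced by any larger constant.

## 1. Introduction

A mean estimator can be judged by its rare errors or by its typical errors. On rare errors, the benchmark is the Gaussian tail bound. On typical errors, it is the Central Limit Theorem. The sample mean meets only the second benchmark, and one would like a replacement that meets both.

Throughout, the failure probability $\delta=\delta_n$ depends on the sample size, and
$$L=\log\frac1\delta\to\infty,\qquad L=o(n),\qquad \lambda=\sqrt{\frac{2L}{n}}.\tag{1}$$
All limits are as $n\to\infty$, and we usually drop the index $n$. Estimators may be randomized.

**Definition 1.1.** An estimator $\hat\mu$ has *slack* $\epsilon=\epsilon_n\ge0$ if the following holds for all large $n$. For every distribution $Q$ with mean $\mu_Q$ and finite variance $\sigma_Q^2$, given $n$ i.i.d. samples from $Q$,
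$$|\hat\mu-\mu_Q|\le(1+\epsilon)\,\sigma_Q\lambda\quad\text{with probability at least }1-\delta.$$
The estimator is *optimal* if it has slack $\epsilon\to0$.

Catoni (2012) attained this bound with known variance, and showed that the constant $\sqrt2$ in $\lambda$ cannot be lowered. Lee and Valiant removed the need to know the variance.

**Fact 1.2** (Lee & Valiant 2022). *The Lee–Valiant estimator, started from median-of-means, has slack $O\big(\frac{\log L}{L}+\sqrt{L/n}\big)$.*

This explicit rate follows from Proposition D.1 (with $z=2$) and Facts A.17 and D.4 of Lee et al. (2025).

Lee et al. (2025) argue that this estimator is "all-purpose". It withstands corruption and infinite variance, and it is *efficient* at every finite-variance distribution, meaning that $\sqrt n(\hat\mu-\mu)\xrightarrow{d}\mathcal N(0,\sigma^2)$. But their efficiency theorem fixes $\delta$, and for fixed $\delta$ the slack in Fact 1.2 does not vanish. The two guarantees concern different regimes, which leaves a question:

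*Along a single sequence $\delta_n\to0$, can an estimator have the optimal sub-Gaussian constant* **and** *obey the Central Limit Theorem at every finite-variance distribution?*

We give four results.

**(A)** The answer is no, however slowly $\delta\to0$. For every optimal estimator, $\sqrt n(\hat\mu-\mu)$ diverges along a subsequence at some fixed finite-variance distribution.

**(B)** Catoni introduced two influence functions whose enclosed band is *sufficient* for the constant $\sqrt2$. With unknown variance, the band is also *necessary*: up to its slack and lower-order terms, every optimal estimator has a bias inside it. We construct one estimator whose bias is the smallest possible, to first order, at every finite-variance distribution.

**(C)** For slack above an explicit vanishing floor, we determine exactly when efficiency is possible under a $p$-th moment assumption. We also show that small slack *forces* efficiency when the tails are light enough.

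**(D)** Of the three requirements (optimal constant, unknown variance, and efficiency at every distribution), any two can be met together.

## 2. Results at a Glance

Unless stated otherwise, $X,X_1,\dots,X_n$ are i.i.d. from a distribution $D$ that does not depend on $n$. It has mean $\mu$ and variance $\sigma^2\in(0,\infty)$. We write $\bar X$ for the sample mean and set $Y=(X-\mu)/\sigma$.

### 2.1. Impossibility

**Theorem 2.1.** *Let $\epsilon\to0$ and $1\le a_n=o(\sqrt L)$. There is a finite-variance distribution $D$ on $[0,\infty)$, and a subsequence of sample sizes, along which every estimator with slack $\epsilon$ satisfies*
$$\frac{\sqrt n(\hat\mu-\mu)}{a_n}\xrightarrow{p}-\infty.$$
*Moreover, each optimal estimator is $\sqrt n$-consistent only on a meagre subset of the finite-variance distributions, under the complete metric $\int(1+x^2)\,|dD-dD'|$.*

The condition on $a_n$ cannot be relaxed. By Theorem 2.3 below, every optimal estimator has $\sqrt n(\hat\mu-\mu)=o_P(\sqrt L)$ at every $D$.

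### 2.2. The forced bias

Catoni's extreme influence functions are
$$\psi_+(u)=\log\left(1+u+\tfrac{u^2}2\right),\qquad\psi_-(u)=-\log\left(1-u+\tfrac{u^2}2\right).$$
They satisfy $\psi_+(u)-\psi_-(u)=\log(1+u^4/4)\ge0$.

**Definition 2.2.** The *band* of $D$ at slack $\epsilon$ is
$$I=[\,b^--\epsilon\lambda,\ b^++\epsilon\lambda\,],\qquad\text{where } b^\pm=\frac{\mathbb E\,\psi_\pm(\lambda Y)}{\lambda}.$$
We also set
$$B=\mathbb E\min(\lambda^2|Y|^3,|Y|),\qquad r=n^{-1/2}+B+\epsilon\lambda.$$

The quantity $B$ is the scale of the bias: $|b^\pm|\le2B=o(\lambda)$ by Lemma 4.1. By "to first order" we mean up to $o_P(r)$.

**Theorem 2.3.** *Every estimator with slack $\epsilon\to0$ satisfies, at every $D$,*
$$\operatorname{dist}\left(\frac{\hat\mu-\bar X}{\sigma},\ I\right)=o_P(r).$$

The converse is witnessed by the following estimator.

> **Estimator 1** (Clipped sample mean)
>
> Inputs: samples $x_1,\dots,x_n$; confidence parameter $\delta$; slack $\epsilon\ge\epsilon^*$. Here
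> $$L'=L+3\log L,\qquad c=\sqrt{e^{2L'/n}-1},\qquad \epsilon^*=\frac c\lambda-1=O\left(\frac{\log L}L+\frac Ln\right).$$
>
> 1. Call a pair $(\nu,\tau)\in\mathbb R\times(0,\infty)$ *plausible* if, for both signs and all $s\in[0,1]$,
> $$\prod_i\left(1-s+s\,\frac{\big(1\pm c(x_i-\nu)/\tau\big)^2}{1+c^2}\right)\le e^{L'}.$$
> 2. Let $[\ell,h]$ be the intersection of the intervals $[\nu-(1+\epsilon)\lambda\tau,\ \nu+(1+\epsilon)\lambda\tau]$ over all plausible pairs.
> 3. Output the point of $[\ell,h]$ nearest to the sample mean.

**Theorem 2.4.** *For $\epsilon\ge\epsilon^*$, the interval $[\ell,h]$ is nonempty, and $\ell$, $h$ and Estimator 1 all have slack $\epsilon$. If also $\epsilon\to0$, then at every $D$,*
$$\frac{\ell-\bar X}\sigma=b^--\epsilon\lambda+o_P(r),\qquad\frac{h-\bar X}\sigma=b^++\epsilon\lambda+o_P(r).$$

Thus both ends of the band are attained. Together, Theorems 2.3 and 2.4 show that Estimator 1 is, to first order, as close to the sample mean as any estimator with the same slack, at every $D$ simultaneously.

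### 2.3. When efficiency is possible

**Theorem 2.5.** *Let $\epsilon^*\le\epsilon\to0$ and $p\ge2$. Some estimator with slack $\epsilon$ is efficient at every $D$ with a finite $p$-th moment if and only if*
$$\begin{cases}(L/n)^{(p-2)/2}=O(\epsilon+L^{-1/2})&\text{when }2\le p<3,\\[2pt](L/n)^{1/2}=o(\epsilon+L^{-1/2})&\text{when }p\ge3.\end{cases}$$
*When the condition holds, Estimator 1 is such an estimator.*

Call an estimator *sharp* if it has slack $o(L^{-1/2})$. Its error bound then exceeds $\sigma\lambda$ by only $o(\sigma/\sqrt n)$. The Lee–Valiant estimator is sharp when $L=o(\sqrt n)$, and Estimator 1 with $\epsilon=\epsilon^*$ is sharp when $L=o(n^{2/3})$.

**Corollary 2.6.** *Every sharp estimator satisfies the following at every $D$.*

1. *If $\sqrt nB\to0$, then $\sqrt n(\hat\mu-\bar X)\xrightarrow{p}0$, so $\hat\mu$ is efficient.*
2. *Suppose exactly one tail of $D$ has an infinite third moment. Then $\sqrt nB\to0$ is also necessary for efficiency. If $\sqrt nB\to\infty$, then $\sqrt n|\hat\mu-\mu|\xrightarrow{p}\infty$.*
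3. *If $\mathbb E|X|^3<\infty$, then*
$$\hat\mu=\bar X-\frac{\mathbb E(X-\mu)^3}{3\sigma^2}\cdot\frac Ln+o_P\left(\frac1{\sqrt n}+\frac Ln\right).$$

For example, a Pareto distribution with tail index $p\in(2,3)$ has $B\asymp\lambda^{p-1}$. Every sharp estimator is efficient there if $L=o(n^{(p-2)/(p-1)})$, and none is otherwise.

For the density proportional to $x^{-3}(\log x)^{-2}$ on $[2,\infty)$, we have $B\asymp\lambda/\log^2(1/\lambda)$. With $L=\log^5n$, the Lee–Valiant estimator therefore has $\sqrt n|\hat\mu-\mu|\xrightarrow{p}\infty$ along the whole sequence.

### 2.4. Relaxed constant and known variance

**Theorem 2.7.**

1. *For any constant slack $\epsilon>0$ and every $D$, Estimator 1 equals $\bar X$ with probability tending to 1.*
2. *Given $v>0$, there is an estimator with error at most $(1+o(1))v\lambda$ with probability $1-\delta$, uniformly over distributions of variance at most $v^2$. It satisfies $\sqrt n(\hat\mu-\bar X)\xrightarrow{p}0$ at each such distribution.*

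So knowing the variance does not improve the constant, but it decides whether the constant is compatible with the Central Limit Theorem.

The robustness guarantees of Lee et al. (2025) can be added at an arbitrarily small cost in their constants.

**Proposition 2.8.** *Fix $\zeta>0$. Let $\epsilon$ be a positive constant, or let $\epsilon\to0$ with $\epsilon\ge C\big(\frac{\log L}L+\sqrt{L/n}\big)$ for a large universal constant $C$. There is an estimator with slack $\epsilon$ that, at every $D$, equals Estimator 1 with probability tending to 1. For large $n$, it satisfies each of the following with probability at least $1-\delta$.*

1. *If an adversary inspects the samples and replaces $\lceil\eta n\rceil$ of them, where $\eta\le L/(24n)$, the error is at most $\sigma\big((\sqrt2+\zeta+o(1))\sqrt{L/n}+222\sqrt\eta\big)$.*
2. *If we assume only $M_z=\mathbb E|X-\mu|^z<\infty$ for some $z\in(1,2)$, the error is at most $(c_z^{1-1/z}+\zeta+o(1))M_z^{1/z}(L/n)^{1-1/z}$, where $c_z=2\cdot5.6^{\frac1{z-1}-1}$.*

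With $\zeta=0$, these two bounds are Theorems 2.2 and 2.4 of Lee et al. (2025) for the Lee–Valiant estimator. Our proof uses those theorems.

## 3. Related Work

**Sharp constants.** Besides Catoni (2012) and Lee & Valiant (2022), sharp constants are studied by Devroye et al. (2016), Minsker (2023), and van Parys & Zwart (2026). Devroye et al. also show that one estimator cannot be sub-Gaussian over a growing range of $\delta$ for all finite-variance distributions. That obstruction applies to every constant and uses distributions that vary with $n$. Ours uses one fixed distribution and disappears for every constant above $\sqrt2$. Hammouda et al. (2026) study a different cost of unknown variance, namely limits on confidence intervals.

**Asymptotic efficiency.** The closest results are Theorem 2.8 of Lee et al. (2025), for fixed $\delta$, and Theorem 3.3 of Minsker & Ndaoud (2021). The latter proves efficiency of a block estimator when the number of blocks meets a distribution-dependent bias condition. Both give sufficient conditions for one particular estimator. We know of no earlier result that bounds the bias of all optimal estimators. Lee and Valiant motivate the coefficient $\frac13$ in their estimator as a third-order correction, and Corollary 2.6(3) shows that every sharp estimator must make this correction. Theorem 2.3 is similar in spirit to Hájek's (1972) theorem that locally minimax estimators must be asymptotically linear.

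**Techniques.** Section 4 uses a standard change of measure (see Lemma 4 of Degenne & Mathieu, 2024), with a reciprocal tilt of the kind used in empirical likelihood (Owen, 1988). Estimator 1 adapts the Kullback–Leibler estimator of Degenne & Mathieu (2024), which builds on Nishiyama (2020) and Agrawal et al. (2021). Lemma 5.1 is a pointwise counterpart of the Hellinger bound used there. Section 7 uses an inequality of Delyon (2009).

## 4. The Forced Bias

The guarantee at $D$ says little about typical samples from $D$. But those samples are rare events, of probability about $\delta$, under a nearby distribution $Q$. The guarantee at $Q$ therefore constrains them. We choose $Q$ so that the log-likelihood ratio is Catoni's function.

In this section $D$ has mean 0 and variance 1. Put
$$w(u)=1+u+\tfrac{u^2}2,\qquad g(u)=\psi_+(u)-u,\qquad m(u)=\min(|u|^3,|u|),$$
$$b(t)=\frac{\mathbb E\,g(tX)}t,\qquad\hat b(t)=\frac1{nt}\sum_ig(tX_i).$$
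Then $w\ge\frac12$, $b^+=b(\lambda)$ and $B=\mathbb E\,m(\lambda X)/\lambda$. The next lemma is proved in Appendix A.

**Lemma 4.1.**

- *(a) We have $-g'(u)=u^2/(2w(u))\le\min(u^2,2)$ and $|g|\le2m$. For $u\ge0$, also $g(u)\le-m(u)/15$.*
- *(b) We have $|b^\pm|\le2B$ and $B/\lambda^2\to\mathbb E|X|^3\in[1,\infty]$. If $\mathbb E|X|^p<\infty$ with $2\le p<3$, then $B=o(\lambda^{p-1})$.*
- *(c) For $t\in[\lambda/2,2\lambda]$ and all $x$, $\ \left|\frac{g(tx)}t-\frac{g(\lambda x)}\lambda\right|\le8\left|\frac t\lambda-1\right|\frac{m(\lambda x)}\lambda$.*
- *(d) For deterministic $t\to0$, $\ \hat b(t)=b(t)+o_P(n^{-1/2})$.*

In particular, $\lambda^3=o(B)$ and $B=o(\lambda)$.

*Proof of Theorem 2.3.* Conjugating an estimator by an invertible affine map preserves its slack. So we may take $\mu=0$ and $\sigma=1$. By reflection, it suffices to prove
$$\hat\mu\le\bar X+b^++\epsilon\lambda+o_P(r).$$

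**The tilted distributions.** For $t>0$ define
$$Q_t(dx)=\frac{D(dx)}{Z_t\,w(tx)},\qquad Z_t=\mathbb E\frac1{w(tX)},\qquad K(t)=\mathrm{KL}(D\|Q_t)=tb(t)+\log Z_t.$$
Let $\mu_t$, $\sigma_t^2$ and $S_t$ be the mean, variance and second moment of $Q_t$. Since $\mathbb E_{Q_t}w(tX)=1/Z_t$,
$$t\mu_t+\tfrac12t^2S_t=1/Z_t-1.\tag{2}$$

We have $1/w(u)=1-u+\frac{u^2}2-\frac{u^4}{4w(u)}$, and the last fraction is at most $\min(u^4/2,u^2)$. Dominated convergence shows that $K$ is continuous and that, as $t\to0$,
$$Z_t=1+\tfrac12t^2+o(t^2),\qquad K(t)=\tfrac12t^2+o(t^2),\qquad S_t\to1.$$
Then (2) gives $\mu_t\to0$, so $\sigma_t\to1$.

By AM–GM, $\lambda\sigma_t\le tS_t/2+\lambda^2/(2t)$. Also $1/Z_t-1=-\log Z_t+O(t^4)$. Combining these with (2),
$$\mu_t+\lambda\sigma_t\le b(t)+\frac{\lambda^2/2-K(t)}t+O(t^3).\tag{3}$$

**Choosing the tilt.** Fix $a\in\mathbb R$. Since $\lambda/\sqrt n=o(\lambda^2)$, for large $n$ there is $t\in[\lambda/2,2\lambda]$ with
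$$K(t)=\frac{\lambda^2}2-\frac{a\lambda}{\sqrt n}.$$
Necessarily $t/\lambda\to1$, so $b(t)=b^++o(B)$ by Lemma 4.1(c). Now (3) gives
$$U:=\mu_t+(1+\epsilon)\lambda\sigma_t\le b^++\epsilon\lambda+\frac a{\sqrt n}+o(r).\tag{4}$$

**Changing measure.** Under $D^n$, Lemma 4.1(d) gives
$$\Lambda:=\log\frac{dD^n}{dQ_t^n}=nK(t)+nt\big(\bar X+\hat b(t)-b(t)\big)=L+\sqrt{2L}\,\big(\sqrt n\bar X-a+o_P(1)\big).$$
Fix $\xi>0$. The guarantee at $Q_t$ says that $Q_t^n(\hat\mu>U)\le e^{-L}$. Hence
$$D^n\big(\hat\mu>U,\ \sqrt n\bar X\le a-\xi\big)\le D^n\big(\hat\mu>U,\ \Lambda\le L-\xi\sqrt L\big)+o(1)\le e^{-\xi\sqrt L}+o(1)\to0.\tag{5}$$
An independent random seed does not change $\Lambda$, so this covers randomized estimators.

Fix $M$, and apply (4) and (5) to the finitely many $a\in\xi\mathbb Z$ with $|a|\le M+2\xi$. If $|\sqrt n\bar X|\le M$, one of these values has $a-2\xi<\sqrt n\bar X\le a-\xi$. Therefore
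$$\mathbb P\big(\hat\mu>\bar X+b^++\epsilon\lambda+3\xi r\big)\le M^{-2}+o(1).$$
Since $M$ and $\xi$ are arbitrary, the theorem follows. ∎

The proof uses the guarantee only at distributions whose variance tends to $\sigma^2$. So the conclusion persists if the variance is known to lie in a fixed open interval around $\sigma^2$, however short.

## 5. Attaining the Band

Theorem 2.4 rests on three lemmas. The first shows that plausible pairs never conflict.

**Lemma 5.1.** *For any samples, two plausible pairs satisfy $|\nu_2-\nu_1|\le c(\tau_1+\tau_2)$.*

*Proof.* Suppose $\nu_2-\nu_1>c(\tau_1+\tau_2)$. Put $s=\tau_1/(\tau_1+\tau_2)$ and
$$A_i=\frac{1+c(x_i-\nu_1)/\tau_1}{\sqrt{1+c^2}},\qquad A_i'=\frac{1-c(x_i-\nu_2)/\tau_2}{\sqrt{1+c^2}}.$$
The sample cancels from their weighted average:
$$sA_i+(1-s)A_i'=\frac{1+c(\nu_2-\nu_1)/(\tau_1+\tau_2)}{\sqrt{1+c^2}}>\sqrt{1+c^2}.$$
By Cauchy–Schwarz,
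$$\big(sA_i^2+1-s\big)\big(s+(1-s)A_i'^2\big)>1+c^2.$$
The product over $i$ thus exceeds $(1+c^2)^n=e^{2L'}$. But plausibility bounds the product of the first factors by $e^{L'}$, and likewise the product of the second factors. ∎

The other two lemmas are proved in Appendix B.

**Lemma 5.2.** *For all large $n$, the following holds. If the samples are i.i.d. with mean $\nu$ and variance at most $\tau^2$, then $(\nu,\tau)$ is plausible with probability at least $1-\delta/4$.*

**Lemma 5.3.** *If $D$ has mean 0 and variance 1, and $\epsilon^*\le\epsilon\to0$, then $h\ge\bar X+b^++\epsilon\lambda-o_P(r)$.*

*Proof of Theorem 2.4.* Plausible pairs exist: by AM–GM, we can pair the sample mean with any $\tau$ above the empirical standard deviation. Since $(1+\epsilon)\lambda\ge c$, Lemma 5.1 gives $-\infty<\ell\le h<\infty$. The sets $\{h<a\}$ and $\{\ell>a\}$ are projections of $\sigma$-compact sets, so $\ell$ and $h$ are measurable.

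If the true pair $(\mu_Q,\sigma_Q)$ is plausible, every point of $[\ell,h]$ is within $(1+\epsilon)\sigma_Q\lambda$ of $\mu_Q$. So Lemma 5.2 gives slack $\epsilon$ for all three estimators. (If $\sigma_Q=0$, every pair $(\mu_Q,\tau)$ is plausible and $\ell=h=\mu_Q$.)

The construction is equivariant under shifts and positive scalings, and reflection exchanges $\ell$ and $h$. Lemma 5.3 bounds $h$ from below. Theorem 2.3, applied to the estimator $h$, gives the matching upper bound. The formula for $\ell$ follows by reflection. ∎

## 6. Failure and Success of Asymptotic Normality

A heavy right tail pushes the whole band below zero.

**Lemma 6.1.** *If $\mathbb EY_-^3<\infty=\mathbb EY_+^3$, then $b^+\le-B/16$ for large $n$.*

*Proof.* Split the expectation by the sign of $Y$. Lemma 4.1(a) gives $b^+\le-B/15+3\lambda^2\,\mathbb EY_-^3$, and Lemma 4.1(b) gives $B/\lambda^2\to\infty$. ∎

The next lemma makes $B$ large by placing atoms at $1/\lambda_n$ along a sparse sequence of $n$.

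**Lemma 6.2.** *Let $2\le p<3$ and $\epsilon\to0$. Let $\rho_n\ge n^{-1/2}+\epsilon\lambda$ satisfy $\liminf\rho_n/\lambda^{p-1}=0$. There is a distribution $D_1$ on $[0,\infty)$ with finite $p$-th moment, and a subsequence, with the following property. At every mixture $D=(1-\xi)D_0+\xi D_1$, where $D_0$ has compact support and $0<\xi\le1$, every estimator with slack $\epsilon$ has $(\hat\mu-\mu)/\rho_n\xrightarrow{p}-\infty$ along the subsequence.*

*Proof.* Choose $n_1<n_2<\cdots$ so that $M_j=1/\lambda_{n_j}$ is increasing and
$$\rho_{n_j}\le4^{-j}M_j^{1-p},\qquad M_j^{3-p}\ge2^j.$$
Let $D_1$ put mass $2^{-j}M_j^{-p}$ at each $M_j$, and the rest at 0. Its $p$-th moment is 1 and its third moment is infinite. So Lemma 6.1 applies to $D$.

At $n=n_j$, the atom $M_j$ has $\lambda Y=(1-\lambda\mu)/\sigma\to1/\sigma$. This atom alone gives $B=\Omega(2^{-j}M_j^{1-p})$. Along the subsequence we therefore have $B/\rho_n\to\infty$ and $r\sim B$. Theorem 2.3 yields $(\hat\mu-\mu)/\sigma\le-B/16+o_P(B)$. ∎

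*Proof of Theorem 2.1.* Apply Lemma 6.2 with $p=2$ and $\rho_n=a_nn^{-1/2}+\epsilon\lambda=o(\lambda)$. Taking $D=D_1$ proves the first claim.

For the second claim, let $\mathcal F_k$ be the set of finite-variance $D$ such that
$$D^n\big(\sqrt n|\hat\mu-\mu_D|\le k\big)\ge\tfrac12\quad\text{for all }n\ge k.$$
Every $D$ at which $\hat\mu$ is $\sqrt n$-consistent lies in some $\mathcal F_k$. Convergence in the metric implies convergence of the means, and of the $n$-fold products in total variation. So $\mathcal F_k$ is closed, by the reverse Fatou lemma. The mixtures of Lemma 6.2 are dense and lie in no $\mathcal F_k$. Hence each $\mathcal F_k$ is nowhere dense. ∎

*Proof of Theorem 2.5.* Put $\rho=n^{-1/2}+\epsilon\lambda$, so that $\rho\asymp\lambda(\epsilon+L^{-1/2})$.

Suppose the condition holds. Lemma 4.1(b) gives $B=o(\rho)$. By Theorem 2.4,
$$(h-\bar X)/\sigma=\epsilon\lambda+o_P(\epsilon\lambda+n^{-1/2})\ge-o_P(n^{-1/2}).$$
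Symmetrically, $\ell\le\bar X+o_P(n^{-1/2})$. So Estimator 1 equals $\bar X+o_P(n^{-1/2})$ and is efficient.

Suppose the condition fails. For $p<3$, apply Lemma 6.2. For $p\ge3$, there is a constant $A$ with $\rho\le A\lambda^2$ along a subsequence. Since $g(u)=-u^3/6+O(u^4)$ near 0 and $|g(u)|\le2|u|^3$, dominated convergence gives
$$b^\pm=-\tfrac16\lambda^2\,\mathbb EY^3+o(\lambda^2)\qquad\text{whenever }\mathbb E|Y|^3<\infty.\tag{6}$$
Take a Bernoulli distribution with $\mathbb EY^3\ge12A$. Along the subsequence, $r=O(\lambda^2)$. So Theorem 2.3 gives, with probability tending to 1,
$$(\hat\mu-\bar X)/\sigma\le-\tfrac12A\lambda^2\le-\tfrac12n^{-1/2}.$$
Since $\bar X$ is efficient, $\hat\mu$ is not. ∎

*Proof of Corollary 2.6.* Sharpness means $\epsilon\lambda=o(n^{-1/2})$. Part 1 follows from Theorem 2.3 and $|b^\pm|\le2B$. Part 3 follows from Theorem 2.3 and (6).

For part 2, reflect so that the heavy tail is on the right. Along any subsequence on which $\sqrt nB$ is bounded away from 0, we have $r=O(B)$ and $\epsilon\lambda=o(B)$. Theorem 2.3 and Lemma 6.1 then give $(\hat\mu-\bar X)/\sigma\le-B/17$ with probability tending to 1. Both claims follow. ∎

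## 7. Relaxed Constant and Known Variance

*Proof of Theorem 2.7(1).* Given $D$, put $\epsilon'=\epsilon^*+\sqrt{(B+n^{-1/2})/\lambda}$. Then $\epsilon'\to0$ and $B+n^{-1/2}=o(\epsilon'\lambda)$. By Theorem 2.4, the interval $[\ell,h]$ built with slack $\epsilon'$ contains $\bar X$ with probability tending to 1. For large $n$, the interval built with slack $\epsilon$ is wider still. ∎

With known variance, we add a test whose quadratic coefficient is $\frac13$ instead of Catoni's $\frac12$.

*Proof of Theorem 2.7(2).* Rescale so that $v=1$. *Retain* a number $\nu$ if $(\nu,1)$ is plausible and, for both signs,
$$\sum_i\log\left(1\pm u_i+\tfrac13u_i^2\right)\le\tfrac13nc^2+L',\qquad u_i=c(x_i-\nu).\tag{7}$$
Intersect the intervals $[\nu-c-c^2,\ \nu+c+c^2]$ over all retained $\nu$, taking $\mathbb R$ if there are none. The intersection is nonempty by Lemma 5.1. Output its point nearest to $\bar X$.

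By Markov's inequality, the true mean violates each inequality in (7) with probability at most $e^{-L'}$. With Lemma 5.2, it is retained with probability at least $1-\delta$. The error is then at most $c+c^2=(1+o(1))\lambda$.

Now fix $D$ with mean 0 and variance at most 1. Put
$$\phi(u)=u-\log\left(1+u+\tfrac13u^2\right),\qquad\chi(u)=\tfrac16u^2-\phi(u).$$
Differentiating gives $\chi'(u)=u^3/(9+9u+3u^2)$. So $\chi\ge0$, which is Delyon's inequality. On all of $\mathbb R$ we also have $|\chi'(u)|=O(u^2)$ and $|\phi(u)|=O(\min(u^2,|u|))$.

With probability tending to 1, the number 0 is retained. Every retained $\nu$ then has $|\nu|\le2c$, by Lemma 5.1. Uniformly over such $\nu$,
$$\frac1n\sum_i\phi(c(X_i-\nu))=\frac1n\sum_i\phi(cX_i)+O_P(c^4)\le\frac{c^2}6+o_P\left(\frac c{\sqrt n}\right)+O_P(c^4).$$
For the first step, the quadratic part of $\phi$ changes by $c^2(\nu^2-2\nu\bar X)/6$, and the bound on $\chi'$ controls the rest. For the second step, $\mathbb E\phi(cX)\le c^2/6$, and $\mathbb E\phi(cX)^2=o(c^2)$ by dominated convergence.

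Since $L'/n\le c^2/2$, inequality (7) gives $c(\bar X-\nu)\le\frac56c^2+\frac1n\sum_i\phi(u_i)$. Hence, uniformly over retained $\nu$,
$$\nu+c+c^2\ge\bar X+c^2-O_P(c^3)-o_P(n^{-1/2})\ge\bar X-o_P(n^{-1/2}).$$
The left endpoints are symmetric, so the output is $\bar X+o_P(n^{-1/2})$. ∎

## A. Remaining Proofs of Section 4

*Proof of Lemma 4.1.* (a) Differentiating gives $g'(u)=-u^2/(2w(u))$. We have $2w(u)=1+(1+u)^2\ge1$ and $4w(u)=u^2+(u+2)^2\ge u^2$. These give the bound on $g'$, and integrating gives $|g|\le2m$. For $u\ge0$ we have $2w(u)\le5\max(1,u^2)$, so $-g'(u)\ge\min(u^2,1)/5$. Integrating gives $-g(u)\ge m(u)/15$.

(b) The bound on $b^\pm$ follows from (a), since $\psi_-(u)-u=-g(-u)$. Next,
$$B/\lambda^2=\mathbb E\min(|X|^3,|X|/\lambda^2)\to\mathbb E|X|^3$$
by monotone convergence. Finally,
$$B/\lambda^{p-1}=\mathbb E\left[|X|^p\min\big(|\lambda X|^{3-p},|\lambda X|^{1-p}\big)\right]\to0$$
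by dominated convergence, because the minimum is at most 1.

(c) With $u=tx$, part (a) gives
$$\left|\partial_t\frac{g(tx)}t\right|=\frac{|ug'(u)-g(u)|}{t^2}\le4\min\left(t|x|^3,\frac{|x|}t\right)\le\frac{8\,m(\lambda x)}{\lambda^2}.$$
Integrate between $\lambda$ and $t$.

(d) We have $n\operatorname{Var}\hat b(t)\le4\,\mathbb E[X^2\min(t^4X^4,1)]\to0$. ∎

## B. Remaining Proofs of Section 5

*Proof of Lemma 5.2.* Fix a sign. Put $y_i=(X_i-\nu)/\tau$ and $V_i=(1\pm cy_i)^2/(1+c^2)$, so that $\mathbb EV_i\le1$. The function $F(s)=\sum_i\log(1-s+sV_i)$ is concave, with $F(0)=0$. For each fixed $s$, Markov's inequality gives $\mathbb P(F(s)\ge a)\le e^{-a}$.

First consider $s\le e^{-L'}$. We have
$$F(s)\le s\sum_i(V_i-1)\le sW,\qquad\text{where }W=2c\Big|\sum_iy_i\Big|+c^2\sum_iy_i^2.$$
For large $n$, $\mathbb EW\le2c\sqrt n+nc^2\le3L'$. So $F$ exceeds $L'$ somewhere in this range with probability at most $3e^{-L'}$.

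Next suppose $F(s)>L'$ for some $s\ge e^{-L'}$. Among the points $s_k=e^{-k/L'}$ with $0\le k\le\lceil L'^2\rceil$, one lies in $[se^{-1/L'},s]$. By concavity, $F(s_k)\ge e^{-1/L'}F(s)>L'-1$. A union bound shows that this has probability at most $(L'^2+2)e^{1-L'}$.

Since $e^{-L'}=\delta/L^3$, the total over both signs is $O(\delta/L)$, which is at most $\delta/4$ for large $n$. ∎

*Proof of Lemma 5.3.* Let $T=\bar X+b^++\epsilon\lambda$, and note that $T=o_P(c)$. For a plausible pair $(\nu,\tau)$, put $\theta=\nu+c\tau$. The right endpoint of its interval is
$$\theta+(\epsilon-\epsilon^*)\lambda\tau\ge\theta.$$
We must bound this below by $T-o_P(r)$, uniformly over plausible pairs.

With probability tending to 1, the pair $(0,1)$ is plausible, and then Lemma 5.1 gives $\theta\ge-c$. Pairs with $\theta>c$ already exceed $T$. So assume $|\theta|\le c$.

**Rewriting the test.** Put $\tilde c=c/(1+c^2)$ and $y=\tilde c(x-\theta)/\tau$. Then
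$$1-s+s\,\frac{(1+c(x-\nu)/\tau)^2}{1+c^2}=(1+sc^2)\big(1+q(2y+y^2)\big),\qquad q=\frac{s(1+c^2)}{1+sc^2}.$$
As $s$ ranges over $[0,1]$, so does $q$, and $0\le q-s\le c^2$. Recall that $L'/n=\frac12\log(1+c^2)$. Plausibility therefore implies, for every $q\in(0,1)$,
$$\frac1n\sum_i\log(1+u_i+\gamma u_i^2)\le\left(\tfrac12-q\right)c^2+2c^4,\tag{8}$$
where $u_i=t(X_i-\theta)$, $\ t=2q\tilde c/\tau$ and $\gamma=1/(4q)$.

For $\gamma\in[\frac13,2]$ we have $1+u+\gamma u^2\ge\frac14$. So on all of $\mathbb R$, with a universal constant,
$$\log(1+u+\gamma u^2)=u+(\gamma-\tfrac12)u^2+O(\min(|u|^3,u^2)).$$
Uniformly over $0<t\le c$, $|\theta|\le c$ and $\gamma\in[\frac13,2]$, it follows that
$$\frac1n\sum_i\log(1+u_i+\gamma u_i^2)=t(\bar X-\theta)+t^2\left(\gamma-\tfrac12+o_P(1)\right).\tag{9}$$
Indeed, $\frac1n\sum_i(X_i-\theta)^2\xrightarrow{p}1$ uniformly in $\theta$. The remainder, divided by $t^2$, is at most a constant times $\frac1n\sum_i(|X_i|+1)^2\min(c(|X_i|+1),1)$, whose expectation tends to 0.

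**Pairs with $\tau$ far from 1.** We combine (8) and (9), using $\bar X=o_P(c)$.

- If $\tau\le\frac14$, take $q=\tau/2$. Then $t=\tilde c$ and $\gamma\ge2$. Lowering $\gamma$ to 2 preserves (8), and we get $\theta/c\ge1-o_P(1)$.
- If $\frac14\le\tau\le\frac32$, take $q=\tau/2$. Then $t=\tilde c$ and $\gamma=1/(2\tau)$, and we get $\theta/c\ge\frac{(1-\tau)^2}{2\tau}-o_P(1)$.
- If $\tau\ge\frac32$, take $q=\frac34$. Then $t\le c$ and $\gamma=\frac13$, and we get $t(\theta-\bar X)\ge c^2(\frac14-\frac16-o_P(1))$. Hence $\theta/c\ge\frac1{12}-o_P(1)$.

Fix $\xi\in(0,\frac14)$. With probability tending to 1, every plausible pair with $|\tau-1|>\xi$ thus has $\theta\ge\xi^2c/4>T$.

**Pairs with $|\tau-1|\le\xi$.** Take $q=\frac12$, so that the logarithm in (8) is $\psi_+$. Here $t=\tilde c/\tau$, and $|t/\lambda-1|\le2\xi$ for large $n$. Dividing (8) by $t$,
$$\theta\ge\bar X+\frac1{nt}\sum_ig(t(X_i-\theta))-O(\lambda^3).$$
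Since $|g'(u)|\le u^2$ and $|\theta|\le c$, the middle term is $\hat b(t)+O_P(\lambda^3)$, uniformly over these pairs. By Lemma 4.1(c) and (d),
$$\hat b(t)\ge\hat b(\lambda)-16\xi\hat B=b^+-16\xi\hat B-o_P(n^{-1/2}),\qquad\hat B=\frac1{n\lambda}\sum_im(\lambda X_i).$$
Both $\lambda^3$ and $\epsilon^*\lambda$ are $o(r)$. Hence
$$\theta+(\epsilon-\epsilon^*)\lambda\tau\ge T-\xi(16\hat B+\epsilon\lambda)-o_P(r).$$
The variable $16\hat B+\epsilon\lambda$ does not depend on $\xi$, and it is $O_P(r)$ because $\mathbb E\hat B=B$. Since $\xi$ is arbitrary, $h\ge T-o_P(r)$. ∎

## C. Proof of Proposition 2.8

Let $\hat\mu_0$ be the Lee–Valiant estimator run with parameter $\delta/4$, and let $\hat\mu_1$ be Estimator 1. Define
$$N(t)=\sum_{j\le n/2}\min\left(\frac{(x_{2j}-x_{2j-1})^2}{t^2},1\right),\qquad R=\zeta\,\frac Ln\,\inf\{t>0:N(t)\le6L\}.$$
Output the point of $[\hat\mu_0-R,\hat\mu_0+R]$ nearest to $\hat\mu_1$.

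**Slack.** The output lies between $\hat\mu_0$ and $\hat\mu_1$. By Fact 1.2 and Lemma 5.2, each has error at most $(1+\epsilon)\sigma\lambda$, except with probability $\delta/4$. So the output has slack $\epsilon$.

**Agreement with Estimator 1.** Fix $D$, and let $t_1=\frac\sigma3\sqrt{n/L}$. The variable $N(t_1)$ has mean $(9-o(1))L$ and variance at most its mean. So with probability tending to 1, $N(t_1)>6L$, and hence $R\ge\frac{\zeta\sigma}3\sqrt{L/n}$. By Theorems 2.3 and 2.7(1), $|\hat\mu_1-\hat\mu_0|=o_P(\sqrt{L/n})$. Thus the output is $\hat\mu_1$ with probability tending to 1.

**Corruption and low moments.** Let $z\in(1,2]$ and $t_0=(M_zn/L)^{1/z}$. (If $M_z=0$, any $t_0>0$ works below.) On clean samples, the inequality $\min(u^2,1)\le|u|^z$ gives
$$\mathbb EN(t_0)\le\frac n2\cdot\frac{2^zM_z}{t_0^z}\le2L.$$
The summands are independent and lie in $[0,1]$, so for large $n$,
$$\mathbb P(N(t_0)\ge5L)\le e^{2(e-1)L-5L}\le\delta/4.$$
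The adversary can raise $N(t_0)$ by at most $\lceil\eta n\rceil\le L$. Hence, with probability at least $1-\delta/4$,
$$R\le\zeta M_z^{1/z}(L/n)^{1-1/z}.$$
The output is always within $R$ of $\hat\mu_0$. Adding this bound to Theorem 2.2 of Lee et al. (2025), with $z=2$, proves part 1. Adding it to their Theorem 2.4 proves part 2. ∎
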